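# Forecasting More Data Hurt in High Dimensional Least Squares: A Sharp Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the learning curve of the min-norm least squares estimator can be forecast from one training sample. For Gaussian features with unknown covariance there is a sharp horizon. From $n$ observations, the risk at a future sample size $m$ can be estimated at rate $n^{-1/2}$ if an effective dimension $D_m$ is a fixed factor below $n$, and not if it is a fixed factor above. Inside the horizon we give an explicit forecast, a central limit theorem and a data-driven confidence interval, with no upper bound on the dimension. Beyond it, every forecast loses a power of $n$. For $p$ isotropic features perturbed in a few unknown directions, the horizon is $m=\sqrt{np}$, and we find the exact minimax exponent past it.

## 1 Introduction

A larger training set can produce a worse predictor. Loog et al. (2019) found this behavior in standard learners, and Nakkiran (2019) explained it for linear regression. Li, Xie and Wang (2020) proved central limit theorems for the risk of min-norm least squares. They established the *more data hurt* phenomenon by exhibiting two sample sizes with disjoint confidence intervals.

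When $p>n$, those intervals assume identity covariance, and their endpoints contain the unknown signal strength and noise level. Someone who holds $n$ observations and must decide whether to collect more cannot compute them. Cross-validation does not answer the question either, because it trains on fewer than $n$ points. We therefore ask: *can the data in hand show that more data will hurt, and how far ahead?*

Training on $m<p$ points acts like a population ridge penalty $\kappa_m$, defined by $\operatorname{Tr}\Sigma(\Sigma+\kappa_m)^{-1}=m$. The answer depends on how
$$D_m=\operatorname{Tr}\Sigma^2(\Sigma+\kappa_m)^{-2}$$
compares with the present sample size. Our findings are the following.

- If $D_m\le(1-\eta)n$, ridge regression with a negative penalty forecasts the risk at size $m$ with error $O_P(n^{-1/2})$. The forecast has a computable confidence interval, and the condition on $D_m$ can be checked from the data. Nothing else is assumed about the spectrum, $p/n$ or $m/n$ (Theorems 4.1 and 4.2).
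- If $D_m\ge(1+\eta)n$, this rate is unattainable near every well-conditioned covariance in the proportional regime, even when the covariance is known up to a perturbation of rank $O(\log n)$ (Theorem 4.3). Over all covariances, consistency itself fails (Theorem 4.5).
- Near the isotropic model we determine the minimax exponent exactly. It also governs testing whether more data hurt, and estimating the noise variance (Theorem 4.4).

## 2 Related work

**Double Descent** The first order risk formula used below is known; see Hastie et al. (2022) and the dimension-free theory of Cheng and Montanari (2024). Li, Xie and Wang (2020) describe fluctuations of the risk, and Zhu and Lu (2026) describe its large deviations. These results are expressed in population parameters.

**Risk Estimation and Extrapolation** Generalized cross-validation estimates the risk at the present sample size (Patil et al., 2021). Normal limits and corrected intervals for cross-validation appear in arXiv:2612.41595. Patil and Du (2023) match ridge penalties with *smaller* subsamples by equating degrees of freedom. Our forecast runs that correspondence in the other direction. The admissible range of negative penalties is studied by Patil, Du and Tibshirani (2024). Ameli et al. (2025) extrapolate spectra from submatrices.

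The endpoint of the learning curve is the noise variance. With known covariance and $p\asymp n$, it is estimable at rate $n^{-1/2}$ (Dicker, 2014). With unknown covariance, Kong and Valiant (2018) estimate it by polynomial approximation, and Verzelen and Gassiat (2018) rule out consistency when $p$ is polynomially larger than $n$. The preprint arXiv:2612.50236 shows that a population ridge curve, observed with a deterministic error, can be extrapolated only with a power loss. Our lower bounds apply to arbitrary functions of the raw sample, and they locate where the loss begins. A similar change of rate occurs in predicting unseen species, which Polyanskiy and Wu (2019) treat by complex analysis.

**Random Matrix Theory** Central limit theorems for quadratic forms of resolvents go back to Bai, Miao and Pan (2007). We need a dimension-free version at negative penalties. We derive it from Gordon's inequality, the second order Stein formula (Bellec and Zhang, 2021), and Stein's method in the style of Nourdin and Peccati (2009).

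Section 3 defines the model and the forecast. Section 4 states the results, and Section 5 evaluates them in examples. The proofs are in the appendices.

## 3 Preliminaries

### 3.1 Problem, data and estimator

The observations are independent copies of
$$y_i=\beta^\top x_i+\epsilon_i,\qquad x_i\sim N(0,\Sigma),\quad \epsilon_i\sim N(0,\sigma^2),$$
where $x_i\in\mathbb R^p$ is independent of $\epsilon_i$ and $\Sigma\succ0$. All of $\Sigma,\beta,\sigma$ are unknown. We hold $n$ observations, written $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and put $K=XX^\top$. Let $\hat\beta_m$ be the min-norm least squares estimator from $m\ge n$ observations, which may include the present ones.

### 3.2 Risk and forecast

The test error of $\hat\beta_m$ is
$$L_m=\sigma^2+(\hat\beta_m-\beta)^\top\Sigma(\hat\beta_m-\beta).$$
The term $\sigma^2$ cancels when two sample sizes are compared. Define
$$d_k(\kappa)=\operatorname{Tr}\Sigma^k(\Sigma+\kappa)^{-k},\qquad B(\kappa)=\sigma^2+\kappa^2\beta^\top\Sigma(\Sigma+\kappa)^{-2}\beta .$$
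For real $0<m<p$, let $\kappa_m>0$ solve $d_1(\kappa_m)=m$. For $m\ge p$, let $\kappa_m=0$. Put
$$D_m=d_2(\kappa_m),\qquad R_m=\frac{m}{m-D_m}\,B(\kappa_m)\quad(m\neq p).$$
The effective dimension $D_m$ is nondecreasing in $m$. We call $R_m$ the risk, and need its relation to $L_m$ at the following precision.

**Lemma 3.1.** *Fix $\eta>0$. If $\mathbb Ey_1^2\le1$ and $D_m\le(1-\eta)m$, then $L_m=R_m+O_P(m^{-1/2})$ as $m\to\infty$. If also $m<p$, then $\mathbb E[L_m1_{\mathcal E}]=R_m+O(1/m)$ for an event $\mathcal E$ whose complement has exponentially small probability.*

When $p\le(1-\eta)n$, the residual variance gives a forecast for every $m\ge n$. We therefore take $p>n$. There is then a unique $\hat\lambda_m\in(-\lambda_{\min}(K),0]$ with
$$\operatorname{Tr}K(K+\hat\lambda_m)^{-1}=m.$$
Thus the ridge smoother on $n$ points is given $m$ degrees of freedom. With $G=(K+\hat\lambda_m)^{-1}$, $t_k=\operatorname{Tr}G^k$ and $q_k=y^\top G^ky$, define
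$$\hat R_m=\frac{m\,q_2}{(m-n)t_2+t_1^2},\qquad \hat D_m=n-\frac{t_1^2}{t_2}.\tag{1}$$
For $m=n$, the forecast $\hat R_m$ is generalized cross-validation.

## 4 Main Results

There are two difficulties. For the upper bound, $-\hat\lambda_m$ may cancel almost all of $K$, so the resolvent must be controlled on the scale of what remains. For the lower bound, we must compare two mixtures over covariance matrices with $p\asymp n$. We construct mixtures under which $y$ given $X$ is exactly Gaussian. This reduces the comparison to a problem of analytic continuation in one variable.

### 4.1 Assumptions and more notations

Fix $\eta\in(0,1)$. Limits are taken as $n\to\infty$ along any sequence of models satisfying the stated assumptions, so they are uniform over those models. We write $Z_{\alpha/2}$ for the upper $\alpha/2$ normal quantile.

- **(A)** $p>n$, $m\ge n$ and $D_m\le(1-\eta)n$.
- **(B1)** $p/n\to c\in(1,\infty)$ and $m/n\to\mu\in(1,\infty)$, with $\mu\ne c$. The eigenvalues of a reference covariance $\Sigma_0$ lie in a fixed compact subset of $(0,\infty)$. Its spectral distribution and its norm converge.
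- **(B2)** (B1) holds with $\Sigma_0=I_p$.
- **(C1)** $\mathbb Ey_1^2\le1$.
- **(C2)** $\sigma^2\ge\eta\,\mathbb Ey_1^2>0$.

### 4.2 Asymptotics inside the horizon

**Theorem 4.1.** *Under (A) and (C1),*
$$\hat R_m-R_m=O_P(n^{-1/2}),\qquad \hat R_m-L_m=O_P(n^{-1/2}),\qquad \hat D_m-D_m=O_P(1).$$

**Theorem 4.2.** *Under (A) and (C2), the statistic*
$$\hat s^2=\frac2{t_2}\Big\{2\Big(\frac{q_3}{q_2}-\frac{t_3}{t_2}\Big)^2+\frac{2q_4}{q_2}-\frac{t_4}{t_2}\Big\}$$
*is positive and of order $1/n$ with probability tending to one, and*
$$\frac{\hat R_m-R_m}{\hat s\,\hat R_m}\xrightarrow{d}N(0,1).$$
*Consequently,*
$$P\big(\hat R_m(1-Z_{\alpha/2}\hat s)\le R_m\le\hat R_m(1+Z_{\alpha/2}\hat s)\big)\to1-\alpha.\tag{2}$$
*If instead $p>n$, $m\ge n$ and $D_m>(1-\eta)n$, then $P(\hat D_m\le(1-2\eta)n)\to0$.*

**Remark 4.1.** Declare that more data will hurt when $\hat D_m\le(1-2\eta)n$ and the interval (2) at $m$ lies above the interval at $n$. Under (C2), this test of $R_m\le R_n$ has asymptotic level at most $\alpha$ for *every* covariance. Its power tends to one if $D_m\le(1-3\eta)n$ and $R_m-R_n\gg n^{-1/2}\,\mathbb Ey_1^2$.

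### 4.3 Asymptotics beyond the horizon

For fixed $\ell\in(0,1]$, consider the neighborhood
$$\mathcal P_\ell(\Sigma_0)=\{(\Sigma,\beta,\sigma):\ \Sigma\succeq\ell\Sigma_0,\ \operatorname{rank}(\Sigma-\Sigma_0)\le\sqrt n,\ \mathbb Ey_1^2\le1\}.$$
Estimators $\tilde R(X,y)$ may use $\Sigma_0$ and $\ell$. We say that the minimax exponent is *at most* $\gamma$ if, for every $\delta>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup_{\mathcal P_\ell(\Sigma_0)}P\big(|\tilde R-R_m|>n^{-\gamma-\delta}\big)\ge\tfrac12.$$
It *equals* $\gamma$ if, in addition, for every $\delta>0$ some estimator has error $O_P(n^{-\gamma+\delta})$ uniformly over the class.

In the next theorem, $d_k$, $\kappa_m$ and $D_m$ are computed from $\Sigma_0$. Put $x(\kappa)=\kappa(d_1(\kappa)/n-1)$ and
$$x_m=x(\kappa_m),\quad s_-=\max_{\kappa\ge0}x(\kappa),\quad s_+=\Big(\sqrt{\operatorname{Tr}\Sigma_0/n}+\sqrt{\|\Sigma_0\|}\Big)^2,\quad j_*=\frac1{\ell\,\kappa_{(1-\ell)n}},$$
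with $j_*=0$ when $\ell=1$.

**Theorem 4.3.** *Assume (B1). If $\lim D_m/n<1$, the minimax exponent equals $1/2$. If $\lim D_m/n>1$, it is at most*
$$\gamma=\lim_{n\to\infty}\frac1\pi\arccos\sqrt{\frac{(s_--x_m)(1+j_*s_+)}{(s_+-x_m)(1+j_*s_-)}}\ <\ \frac12.\tag{3}$$
*For each $\delta$, this lower bound already holds over models with $\operatorname{rank}(\Sigma-\Sigma_0)=O(\log n)$ and $\|\Sigma\|=O(1)$.*

For the isotropic reference covariance the bound is attained.

**Theorem 4.4.** *Assume (B2). If $\mu<\sqrt c$, the minimax exponent equals $1/2$. If $\mu>\sqrt c$, it equals*
$$\gamma=\frac1\pi\arccos\Big(\frac{\sqrt c-z_\mu}{\sqrt c+z_\mu}\cdot\frac{\sqrt c+1-\ell}{\sqrt c-1+\ell}\Big),\qquad z_\mu=\max(c/\mu,1).\tag{4}$$
*For $\sqrt c<\mu<c$, consider testing $R_m-R_n\ge\Delta$ against $R_m-R_n\le-\Delta$ over $\mathcal P_\ell(I_p)$. If $\Delta=n^{-\gamma+\delta}$, some test has vanishing error probabilities. If $\Delta=n^{-\gamma-\delta}$, the two worst-case error probabilities of every test sum to at least $1-o(1)$.*

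Without a reference covariance, the loss is complete.

**Theorem 4.5.** *Let $m/n\to\mu\in(1,\infty)$ and $\eta<\mu-1$. There are $\delta>0$ and dimensions $p=O(n)$ such that, for large $n$, every estimator has $P(|\tilde R-R_m|>\delta)\ge1/3$ in some model with (C1) and $D_m\le(1+\eta)n$.*

**Remark 4.2.** For $m>p$ we have $R_m=\sigma^2m/(m-p)$. Hence, when $p/n\to c>1$, the noise variance cannot be estimated at rate $n^{-1/2}$ uniformly over well-conditioned covariances. In the spiked model $\mathcal P_1(I_p)$, its minimax exponent is $\pi^{-1}\arccos\frac{\sqrt c-1}{\sqrt c+1}$.

**Remark 4.3.** The proofs use Gaussianity. We do not treat $D_m/n\to1$, and we do not claim that (3) is exact for a non-isotropic $\Sigma_0$.

## 5 Examples

The following are evaluations of the formulas above, not simulations.

**Example 1.** For $\Sigma=I_p$ and $m<p$ we have $D_m=m^2/p$, so the horizon is $\sqrt{np}$. With $p=4n$, formula (4) and Theorem 4.4 give these exponents.

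| $m/n$ | below $2$ | $2.5$ | $3$ | above $4$ |
|---|---|---|---|---|
| $\ell=1$ | 0.5 | 0.465 | 0.436 | 0.392 |
| $\ell=1/2$ | 0.5 | 0.441 | 0.392 | 0.313 |

**Example 2.** Let the eigenvalues of $\Sigma$ be $i^{-b}$ with $b>1$, and let $p/m\to\infty$. Comparison with integrals gives $D_m/m\to1-1/b$. Theorem 4.1 therefore applies whenever $\lim m/n<b/(b-1)$. The forecast does not use the fact that the spectrum is a power law.

## References

- S. Ameli, C. van der Heide, L. Hodgkinson and M. Mahoney (2025). Spectral estimation with free decompression. Preprint.
- Z. Bai, B. Miao and G. Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*
- P. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*
- C. Cheng and A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
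- L. Dicker (2014). Variance estimation in high-dimensional linear models. *Biometrika.*
- T. Hastie, A. Montanari, S. Rosset and R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Z. Li, C. Xie and Q. Wang (2020). Provable more data hurt in high dimensional least squares estimator. arXiv:2008.06296.
- M. Loog, T. Viering and A. Mey (2019). Minimizers of the empirical risk and risk monotonicity. *NeurIPS.*
- P. Nakkiran (2019). More data can hurt for linear regression: sample-wise double descent. arXiv:1912.07242.
- I. Nourdin and G. Peccati (2009). Stein's method on Wiener chaos. *Probab. Theory Related Fields.*
- P. Patil and J.-H. Du (2023). Generalized equivalences between subsampling and ridge regularization. *NeurIPS.*
- P. Patil, J.-H. Du and R. Tibshirani (2024). Optimal ridge regularization for out-of-distribution prediction. *ICML.*
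- P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS.*
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint.
- C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT.*
- N. Verzelen and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli.*
- Y. Zhu and Y. Lu (2026). High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations. arXiv:2607.09547.
- *The variance of cross-validation in the proportional regime: exact laws and critical learners.* arXiv:2612.41595.
- *How much is left to learn? Predicting model accuracy beyond the learning curve.* arXiv:2612.50236.

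## A Resolvent estimates and proof of Lemma 3.1

Rotate so that $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_p)$. Put $\Lambda=\operatorname{diag}(0,\tau_1,\dots,\tau_p)$ and $\theta=(\sigma,\Sigma^{1/2}\beta)$, and assume $|\theta|^2=\mathbb Ey_1^2\le1$. Then $y=Z\theta$ and $K=Z\Lambda Z^\top$ for a standard Gaussian $n\times(p+1)$ matrix $Z$. For complex $\lambda$ and $\kappa$, set
$$G=(K+\lambda)^{-1},\quad M=Z^\top GZ,\quad a=Gy,\quad w=\theta-\Lambda Z^\top a,$$
$$U=\Lambda(\Lambda+\kappa)^{-1},\quad \varphi=\theta-U\theta,\quad F(\kappa)=\theta^\top(\Lambda+\kappa)^{-1}\theta,\quad \lambda(\kappa)=\kappa(n-d_1(\kappa)).$$
Transposes do not conjugate. We have $\lambda'=n-d_2$ and $B=\varphi^\top\varphi=-\kappa^2F'$. Differentiation in $Z$ gives
$$d(GZ)=G\,dZ\,(I-\Lambda M)-GZ\Lambda\,dZ^\top GZ,\qquad da=G\,dZ\,w-GZ\Lambda\,dZ^\top a.\tag{5}$$

Constants $C$ depend only on fixed parameters, and $n$ is large. The symbol $O_2(e)$ denotes a random scalar or vector with root mean square norm at most $Ce$. For a bounded Lipschitz matrix field $Y(Z)$, write $\partial^*Y=\langle Z,Y\rangle-\operatorname{div}Y$. We use the Gaussian Poincaré inequality and the identities
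$$\mathbb E[g\,\partial^*Y]=\mathbb E\langle\nabla g,Y\rangle,\qquad \mathbb E(\partial^*Y)^2=\mathbb E\|Y\|_F^2+\mathbb E\operatorname{Tr}\big((\nabla Y)^2\big).\tag{6}$$
Complex quantities are split into real and imaginary parts.

Call $\chi(Z)\in[0,1]$ a *cutoff* for $\lambda$ if it is 1-Lipschitz, $P(\chi\ne1)\le Ce^{-n/C}$, and on $\{\chi>0\}$
$$\|G\|\le C/n,\qquad \|GZ\Lambda\|\le C/\sqrt n,\qquad |y|\le C\sqrt n.$$
These bounds imply $|a|\le C/\sqrt n$, $|w|\le C$ and $\|GZ\Lambda\|_F\le C$.

**Lemma A.1.** *Let $\chi$ be a cutoff for $\lambda$, and put $T=\mathbb E[\chi\operatorname{Tr}G]/\mathbb E\chi$.*

*(a) We have $\chi(\operatorname{Tr}G-T)=O_2(1/n)$. For every deterministic diagonal $A$,*
$$\mathbb E\,\chi\big\{\operatorname{Tr}A(I+T\Lambda)M-T\operatorname{Tr}A\big\}=O(n^{-1/2}\|A\|_F).\tag{7}$$

*(b) Define the random vector $\zeta$ by $f^\top\zeta=\partial^*(\chi af^\top)$ for all deterministic $f$. Suppose $|\kappa|\le C$ and $\operatorname{dist}(-\kappa,[0,\infty))\ge1/C$, and put $e=n^{-1}+|T-1/\kappa|$. Then $f^\top\zeta=O_2(|f|/\sqrt n)$ and*
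$$\chi(y^\top Gy-F(\kappa))=\varphi^\top\zeta+O_2(e),\qquad \chi(w-\varphi)=-\kappa U\zeta+O_2(e).\tag{8}$$
*If $\lambda$ and $\kappa$ are real, then $\mathbb E|U\zeta|^2=d_2(\kappa)\,\mathbb E\chi^2|a|^2+O(1/n)$.*

*Proof.* (a) The gradient $-2G^2Z\Lambda$ of $\operatorname{Tr}G$ has Frobenius norm $O(1/n)$ on $\{\chi>0\}$. The gradient of $\chi$ vanishes off an exponentially unlikely event. The Poincaré inequality for $\chi\operatorname{Tr}G$ gives the first claim. By (5),
$$\operatorname{div}(GZA)=\operatorname{Tr}G\cdot\operatorname{Tr}(A-A\Lambda M)-\operatorname{Tr}(\Lambda Z^\top G^2ZA).$$
Since $\mathbb E\,\partial^*(\chi GZA)=0$, the left side of (7) equals
$$\mathbb E\langle\nabla\chi,GZA\rangle-\mathbb E\chi(\operatorname{Tr}G-T)\operatorname{Tr}(A\Lambda M)-\mathbb E\chi\operatorname{Tr}(\Lambda Z^\top G^2ZA).$$
We have $|\operatorname{Tr}A\Lambda M|\le\|GZ\Lambda\|_F\|ZA\|_F$. Each term is therefore at most $Cn^{-1}(\mathbb E\|ZA\|_F^2)^{1/2}=Cn^{-1/2}\|A\|_F$.

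(b) By (5),
$$\zeta=\chi\big(Z^\top a-(\operatorname{Tr}G)w+\Lambda Z^\top Ga\big)-(\nabla\chi)^\top a.$$
Thus $\xi=Z^\top a-w/\kappa$ satisfies $\chi\xi=\zeta+O_2(e)$. The exact identities $\varphi^\top\xi=y^\top Gy-F(\kappa)$ and $\kappa U\xi=\varphi-w$ give (8).

For real $f$, the derivative of $\chi a$ in the direction $vf^\top$ is $J_fv$, where
$$J_f=\chi(f^\top w)G-\chi\,GZ\Lambda f\,a^\top+a\,((\nabla\chi)f)^\top.$$
By (6), $\mathbb E|f^\top\zeta|^2$ differs from $|f|^2\mathbb E\chi^2|a|^2$ by at most $\mathbb E\|J_f\|_F^2$. The sum of $\|J_f\|_F^2$ over any orthonormal basis is at most $C/n$. This proves both second moment claims. $\square$

**Lemma A.2.** *Suppose $d_2(1)\le(1-\eta)n$, and put $\lambda_0=\lambda(1)$. A single $\chi$ is a cutoff for all $|\lambda-\lambda_0|\le n/C$, and $K+\lambda_0\succeq(n/C)I$ on $\{\chi>0\}$. If $\lambda_0=0$, then also $\|\Lambda-\Lambda M\Lambda\|\le C$ on that set at $\lambda=0$.*

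*Proof.* Put $\kappa'=1-\eta/4$. On $[\kappa',1]$ we have $d_2(\kappa)\le d_2(1)/\kappa^2\le(1-\eta/2)n$. Hence $\lambda_0-\lambda(\kappa')\ge\eta^2n/8$. The function
$$\Theta(Z)=\min_{|u|=1}\ \max_{|\Sigma^{1/2}b|\le\sqrt n}\ (2u^\top Xb-|b|^2)$$
is $2\sqrt n$-Lipschitz and is at most $\lambda_{\min}(K)$.

We use Gordon's inequality in the form of Thrampoulidis et al. (2015). For compact index sets, continuous $\psi$ and independent standard Gaussian vectors $g,g'$,
$$P\big(\min_u\max_v\{u^\top Zv+\psi\}<t\big)\le2P\big(\min_u\max_v\{|v|g^\top u+|u|g'^\top v+\psi\}\le t\big).$$
Apply it with $v=\Sigma^{1/2}b$, and on the right choose $b=\kappa'(\Sigma+\kappa')^{-1}\Sigma^{1/2}g'$. Write $Q_k=g'^\top\Sigma^k(\Sigma+\kappa')^{-k}g'$. This choice is feasible if $Q_2\le n$, and its value is at least
$$\kappa'\big(Q_1+Q_2-2|g|\sqrt{Q_2}\big)\ge\kappa'(Q_1-|g|^2).$$
The last expression has mean $-\lambda(\kappa')$. Since $d_2(\kappa')\le n$, Bernstein's inequality puts $Q_1,Q_2,|g|^2$ within $\eta^2n/40$ of their means, except with exponentially small probability. So $\Theta+\lambda_0\ge\eta^2n/16$ with probability at least $1-Ce^{-n/C}$.

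Split the columns into $L=\{i:\tau_i>4/\eta\}$ and the rest $S$, and put $K_S=Z_S\Lambda_SZ_S^\top$. The hypothesis gives $|L|\le(1-\eta/3)n$, $\operatorname{Tr}\Lambda_S^2\le Cn$ and
$$\operatorname{Tr}\Lambda_S+\lambda_0=n+\sum_S\frac{\tau_i^2}{1+\tau_i}-\sum_L\frac{\tau_i}{1+\tau_i}=O(n).$$
Standard Gaussian singular value bounds, and Bernstein's inequality on a net of the sphere in $\mathbb R^n$, show that with probability at least $1-Ce^{-n/C}$,
$$s_{\min}(Z_L)\ge\sqrt n/C,\quad \|Z_S\Lambda_S\|\le C\sqrt n,\quad \|K_S+\lambda_0\|\le Cn,\quad |y|\le2\sqrt n.\tag{9}$$
Let $\mathcal G$ be the set where (9) and the bound on $\Theta$ hold, and put $\chi=(1-\operatorname{dist}(Z,\mathcal G))_+$. All these bounds persist on $\{\chi>0\}$ with other constants.

They give $\|G\|\le C/n$ and $\|GZ_S\Lambda_S\|\le C/\sqrt n$. The matrix $GZ_L\Lambda_LZ_L^\top=I-G(K_S+\lambda)$ is bounded, so $\|GZ_L\Lambda_L\|\le C/\sqrt n$ as well.

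At $\lambda=\lambda_0=0$ we have $\Lambda-\Lambda M\Lambda=\Lambda^{1/2}\Pi\Lambda^{1/2}$, where $\Pi$ projects onto $\ker(Z\Lambda^{1/2})$. For $b$ in this kernel,
$$|Z_L\Lambda_L^{1/2}b_L|=|Z_S\Lambda_S^{1/2}b_S|\le C\sqrt n\,|b|.$$
Hence $|\Lambda^{1/2}b|\le C|b|$, which proves the last claim. $\square$

**Lemma A.3.** *In the setting of Lemma A.2, the map $\lambda(\cdot)$ has an analytic inverse $\kappa(\lambda)$ on a disc $|\lambda-\lambda_0|\le n/C$, with $\kappa(\lambda_0)=1$. On this disc, $T=1/\kappa(\lambda)+O(1/n)$.*

*Proof.* The derivative of $\lambda(\kappa)/n$ is bounded on $|\kappa-1|\le1/2$ and is at least $\eta$ at $1$. So this function is bi-Lipschitz on a fixed disc about $1$.

Suppose $|T-1|\le\delta_0$ for a small constant $\delta_0$. Take $A=\Lambda(I+T\Lambda)^{-1}$ in (7), so that $\|A\|_F^2\le Cn$. Since $\operatorname{Tr}\Lambda M=n-\lambda\operatorname{Tr}G$, we obtain $\lambda(1/T)=\lambda+O(1)$. The claim follows.

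It remains to verify $|T-1|\le\delta_0$. First take $\lambda=\lambda_0$ and replace $\Sigma$ by $t\Sigma$ for $0<t\le1$, which preserves the hypothesis. The variable $\operatorname{Tr}G$ is continuous in probability in $t$, and it tends to $1$ as $t\to0$. It lies within $C/n$ of $T$ with probability at least $3/4$. So $T$ starts within $C/n$ of $1$ and has jumps of size at most $C/n$. It cannot cross the excluded range $C/n<|T-1|\le\delta_0$. For other $\lambda$, use $|dT/d\lambda|\le C/n$ and shrink the disc. $\square$

These estimates are uniform on a complex disc of radius $n/C$. By Cauchy's formula, each derivative or divided difference in $\lambda$ on a smaller disc multiplies the error by $O(1/n)$. In particular, at $\lambda_0$,
$$\chi\Big(\operatorname{Tr}G^2-\frac1{n-d_2(1)}\Big)=O_2(n^{-2}),\qquad \chi\Big(y^\top G^2y-\frac{B(1)}{n-d_2(1)}\Big)=O_2(n^{-3/2}).\tag{10}$$
The second expression has mean $O(n^{-2})$, because $\mathbb E\zeta=0$.

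*Proof of Lemma 3.1.* For $m>p$, the ratio $L_m/\sigma^2$ has the classical law $1+\chi^2_p/\chi^2_{m-p+1}$ with independent chi-squares, which suffices.

For $m<p$, rescale so that $\kappa_m=1$, and apply the lemmas with $n=m$. Then $\lambda_0=0$ and $L_m=|w|^2$. Lemma A.1(b) and the mean estimate after (10) give
$$\mathbb E\chi^2|w|^2=B(1)+\frac{D_mB(1)}{m-D_m}+O(1/m)=R_m+O(1/m).$$
Take $\mathcal E=\{\chi=1\}$. By (5),
$$dw=-(\Lambda-\Lambda M\Lambda)\,dZ^\top a-\Lambda Z^\top G\,dZ\,w.$$
So $|w|^2$ has gradient $O(m^{-1/2})$ on $\{\chi>0\}$, and the Poincaré inequality finishes the proof. $\square$

## B Proof of Theorem 4.1 and Theorem 4.2

Rescaling $X$ does not change (1) or $\hat s$. We may thus assume $\kappa_m=1$, so that $\lambda_0=n-m$. Regard $t_k$ and $q_k$ as functions of $\lambda$.

**The rate.** The function $\lambda+(m-n)/t_1$ vanishes at $\hat\lambda_m$. Its derivative is $1+(m-n)t_2/t_1^2\ge m/n$. By Lemmas A.1 and A.3, its value at $\lambda_0$ is $O_P(m/n)$. Hence $\hat\lambda_m=\lambda_0+O_P(1)$.

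Since $K+\lambda_0\succeq(n/C)I$, replacing $\hat\lambda_m$ by $\lambda_0$ multiplies each $t_k$ and $q_k$ by $1+O_P(1/n)$. Now (10) gives $\hat D_m=D_m+O_P(1)$ and
$$\hat R_m=\frac{m(n-D_m)}{m-D_m}\,q_2(\lambda_0)\,\big(1+O_P(1/n)\big).\tag{11}$$
Together with (10) and Lemma 3.1, this proves Theorem 4.1.

**The normal limit.** Rescale $y$ so that $|\theta|=1$ and $\sigma^2\ge\eta$. Let
$$W=n^{3/2}\Big(q_2(\lambda_0)-\frac{B(1)}{n-D_m}\Big),\qquad Y=-n^{3/2}\,\partial_\lambda(a\varphi^\top)\big|_{\lambda_0},$$
where $\varphi$ is evaluated at $\kappa(\lambda)$. Differentiating (8) gives $\chi W=\partial^*(\chi Y)+O_2(n^{-1/2})$.

In this paragraph, subscripts $1,2$ on $G,a,w,\varphi,\kappa$ denote evaluation at $\lambda_1,\lambda_2$. Derivatives $\partial_1\partial_2$ are taken at $\lambda_1=\lambda_2=\lambda_0$. Since $\nabla(y^\top Gy)=2aw^\top$,
$$\langle Y,\nabla W\rangle=2n^3\partial_1\partial_2\big[(y^\top G_1G_2y)(\varphi_1^\top w_2)\big].$$
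Put $H=(\kappa_1-\kappa_2)/\{\kappa_1\kappa_2(\lambda_1-\lambda_2)\}$. Lemmas A.1 and A.3, with divided differences, give the following estimates after multiplication by $\chi$:
$$\operatorname{Tr}G_1G_2=H+O_2(n^{-2}),\quad y^\top G_1G_2y=H\varphi_1^\top\varphi_2+O_2(n^{-3/2}),\quad \varphi_1^\top w_2=\varphi_1^\top\varphi_2+O_2(n^{-1/2}).\tag{12}$$
Thus $\chi^2\langle Y,\nabla W\rangle=v+O_2(n^{-1/2})$, where
$$v=2n^3\partial_1\partial_2\big[H(\varphi_1^\top\varphi_2)^2\big]=O(1).$$

To bound $v$ from below, replace $H$ by $\operatorname{Tr}G_1G_2$. The zeroth coordinate of $\varphi$ is the constant $\sigma$, so
$$v+o_P(1)=2n^3\|\partial_\lambda(G\otimes\varphi\otimes\varphi)\|_F^2\ge2n^3\sigma^4t_4\ge2\sigma^4t_1^4=2\sigma^4+o_P(1).$$
By (6), every bounded $g$ with bounded derivative satisfies
$$\mathbb E[\chi W\,g(\chi W)]=v\,\mathbb Eg'(\chi W)+O(n^{-1/2}).$$
Stein's characterization of the normal law gives $W/\sqrt v\xrightarrow{d}N(0,1)$.

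Finally, (12) and direct differentiation give
$$v+o_P(1)=2n^3\partial_1\partial_2\frac{(y^\top G_1G_2y)^2}{\operatorname{Tr}G_1G_2}=n^3q_2^2\,\hat s^2+o_P(1).$$
With (11), this proves the central limit theorem and (2).

**Detecting the horizon.** Suppose $D_m>(1-\eta)n$. Rescale so that $d_2(1)=(1-\eta)n$, and put $m'=d_1(1)<m$. If $m'\ge n$, the argument above applies to the real number $m'$ and gives $\hat\lambda_m\le\hat\lambda_{m'}=\lambda_0+O_P(1)$. If $m'<n$, then $\hat\lambda_m\le0<\lambda_0$.

The function $n-t_1^2/t_2$ is nonincreasing in $\lambda$, because $t_2^2\le t_1t_3$. In both cases (10) gives $\hat D_m\ge(1-\eta)n-O_P(1)$. $\square$

## C Proof of Theorem 4.3

By interlacing, a perturbation of rank $r\le\sqrt n$ changes $d_1$ and $d_2$ by at most $r$. Under (B1), it therefore changes $\kappa_m$ and $D_m/n$ by $O(r/n)$.

If $\lim D_m/n<1$, Theorem 4.1 applies to the whole class. The matching lower bound follows from two models with $\beta=0$ whose noise variances are $1/2$ and $1/2+n^{-1/2-\delta/2}$.

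Now assume $\lim D_m/n>1$, and take $\Sigma_0$ diagonal. The function $x(\kappa)$ has derivative $d_2/n-1$. It is strictly concave, and $\kappa_m$ lies strictly to the left of its maximizer. Thus $0\le x_m<s_-$, with a gap that persists in the limit. Fix a small $\iota>0$; constants may depend on it. Put
$$\mathcal I=[s_--\iota,\ s_++2\iota],\qquad \mathcal J=[j_-,j_+]=\Big[-\frac1{s_++3\iota},\ j_*-\iota\Big].$$

**Step 1: two functions that nearly agree on the sample spectrum.** Let $r(s)$ be the multiple of $(1+j_+s)/(1+j_-s)$ with $r(s_--\iota)=1$. It maps $\{-1/j:j\in\mathcal J\}$ onto $[-\infty,0]$. Also $r\ge1$ on $\mathcal I$, and $0<r(x_m)<1$. Choose $N>0$ with $\cosh(N\pi/2)=\sqrt n\log n$, and set
$$\Phi_0(s)=\frac{\cosh\big(N\arccos\sqrt{r(s)}\big)}{\cosh(N\pi/2)}.$$
Here $\sqrt r$ lies in the right half-plane, where $|\operatorname{Re}\arccos|\le\pi/2$. Since $\cosh$ is even, $\Phi_0$ is analytic off $\{-1/j:j\in\mathcal J\}$, and $|\Phi_0|\le1$ there. Moreover,
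$$\sup_{\mathcal I}|\Phi_0|\le\frac1{\sqrt n\log n},\qquad \Phi_0(x_m)=n^{-\gamma_\iota+o(1)},\qquad \gamma_\iota=\lim\frac1\pi\arcsin\sqrt{r(x_m)}<\frac12.$$
As $\iota\to0$, the number $1-r(x_m)$ tends to the fraction in (3). So $\gamma_\iota\to\gamma$.

If $\mu>c$, let $\Phi=\Phi_0$. If $\mu<c$, let
$$\Phi=\Phi_0\,\frac{\sqrt r-\sqrt{r(x_m)}}{\sqrt r+\sqrt{r(x_m)}}.$$
The upper bounds remain valid. In the second case, $\Phi(x_m)=0$ and $|\Phi'(x_m)|=n^{-\gamma_\iota+o(1)}$.

Cauchy's formula in the variable $-1/s$ gives
$$\Phi(s)=\Phi(0)+\int_{\mathcal J}\frac{s}{1+js}\,\nu(dj),$$
where $\nu$ has a real density bounded by $1/\pi$. By Carathéodory's theorem, its positive and negative parts can be replaced by measures with $O(\log n)$ atoms and the same moments up to order $C\log n$. Expanding the integrand about the midpoint of $\mathcal J$ shows that the integral changes by $O(1/n)$, uniformly on a complex neighborhood of $[0,s_++2\iota]$.

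For a small constant $c_0>0$, we obtain points $j_1,\dots,j_k\in\mathcal J$, with $k=O(\log n)$, and functions
$$f_\pm(s)=\sigma_\pm^2+\sum_{l=1}^k\frac{\omega_l^\pm\,s}{1+j_ls},\qquad f_+-f_-=c_0\Phi+O(1/n).\tag{13}$$
Here $\sigma_\pm^2=(1\pm c_0\Phi(0))/2$, $\omega_l^\pm\ge0$ and $\sum_l\omega_l^\pm\le Cc_0$.

**Step 2: two mixtures.** Let $P_0$ be the law of $X$ under $\Sigma_0$, and let $E=\{\|K\|/n\le s_++2\iota\}$. For $V=(v_1,\dots,v_k)\in\mathbb R^{p\times k}$, define the probability measure
$$Q(dX,dV)\ \propto\ 1_E\,\exp\Big\{-\frac12\sum_l\big(n|v_l|^2+j_l|Xv_l|^2\big)\Big\}\,P_0(dX)\,dV.$$
Put $J=\operatorname{diag}(j_l)$. The two conditional laws can be read from this density.

- Given $X$, the $v_l$ are independent $N(0,N_l/n)$, where $N_l=(I+j_lX^\top X/n)^{-1}$ has bounded norm.
- Given $V$ with $\Sigma_V^{-1}:=\Sigma_0^{-1}+VJV^\top\succ0$, the matrix $X$ is a sample from $N(0,\Sigma_V)$ conditioned on $E$.

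Define $Q_\pm$ by setting $\beta_\pm=\sum_l(\omega_l^\pm)^{1/2}v_l$ and $y=X\beta_\pm+\epsilon$, with independent noise of variance $\sigma_\pm^2$. The first conditional law gives
$$y\mid X\ \sim\ N\big(0,f_\pm(K/n)\big).\tag{14}$$

The $X$-marginal of $Q$ is $P_0(\cdot\mid E)$ tilted by the exponential of $-\frac12\sum_l\log\det(I+j_lK/n)$. This function is $Ck$-Lipschitz on the convex set $E$. A Gaussian measure conditioned on a convex set retains Gaussian concentration, so the density of the tilt has second moment at most $e^{Ck^2}$. For events $\mathcal A$ determined by $X$, it follows that
$$Q(\mathcal A)\le e^{C\log^2n}\,P_0(\mathcal A\mid E)^{1/2}.\tag{15}$$

Let $E'$ be the event that the spectrum of $K/n$ lies in $[s_--\iota,s_++\iota]$. Then $P_0(E')\ge1-Ce^{-n/C}$. For the upper end, use $\mathbb E\|X\|\le\sqrt{ns_+}$ and concentration. For the lower end, apply Lemma A.2, rescaled, at a $\kappa$ slightly to the right of the maximizer of $x(\kappa)$.

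By (15), $Q(E')\to1$. On $E'$, the Kullback–Leibler divergence between the two laws (14) is at most $Cn\sup_{\mathcal I}|f_+-f_-|^2=o(1)$. Hence the laws of $(X,y)$ under $Q_+$ and $Q_-$ are at total variation distance $o(1)$.

**Step 3: the models lie in the class.** Let $\rho$ be the expected spectral distribution of $K/n$ under $P_0(\cdot\mid E')$. Put $h(j)=\int(1+js)^{-1}\rho(ds)$ and $h_l=h(j_l)$.

Apply (7) with $\lambda=n/j_l$, with $A\Sigma_0$ in place of $A$, and with the cutoff $(1-\operatorname{dist}(Z,E'))_+$. Here we may take $\theta=0$. We have $N_l=I-X^\top GX$, and $T=j_lh_l$ up to an exponentially small error. For bounded diagonal $A$ this gives
$$\mathbb E_0\big[\operatorname{Tr}A(I+j_lh_l\Sigma_0)N_l\,\big|\,E\big]=\operatorname{Tr}A+O(1).$$
The identity is trivial if $j_l=0$.

Such traces are $O(1)$-Lipschitz on $E$. By (15), they deviate from these means by at most $\log^2n$ under $Q$, except with superpolynomially small probability. Apply Gaussian quadratic form concentration to $V$ given $X$. With $e_n=n^{-1/2}\log n$, and with the same type of exceptional probability,
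$$v_l^\top A(I+j_lh_l\Sigma_0)v_l=\frac{\operatorname{Tr}A}n+O(e_n),\qquad |v_l|^2=\frac pn-1+h_l+O(e_n),\qquad v_l^\top Av_{l'}=O(e_n)\ \ (l\ne l').\tag{16}$$

Taking $A=I$ in the first estimate gives $I+JV^\top\Sigma_0V=\operatorname{diag}(1/h_l)+o(1)$ in operator norm. Every eigenvalue of $\Sigma_0^{1/2}\Sigma_V^{-1}\Sigma_0^{1/2}$ is therefore either $1$ or within $o(1)$ of some $1/h_l$.

The function $h$ is strictly decreasing, and $h(j_*)=\ell+o(1)$. This is immediate for $\ell=1$. For $\ell<1$ it follows from Lemma A.3 at $\kappa_{(1-\ell)n}$, where $\lambda=n/j_*$. Thus $\ell+1/C\le h_l\le C$, and
$$\ell\Sigma_0\preceq\Sigma_V\preceq C\Sigma_0.$$
Also $\operatorname{rank}(\Sigma_V-\Sigma_0)\le k$ and $|\beta_\pm|^2\le Cc_0$. For small $c_0$, both models $(\Sigma_V,\beta_\pm,\sigma_\pm)$ lie in $\mathcal P_\ell(\Sigma_0)$ with $Q$-probability $1-o(1)$.

**Step 4: their risks are separated.** We claim that, with $Q$-probability $1-o(1)$, the two risks are within $O(ke_n)$ of deterministic numbers $r_\pm$ satisfying
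$$|r_+-r_-|=n^{-\gamma_\iota+o(1)}.\tag{17}$$
If $\mu>c$, then $x_m=0$ and the risks are $\sigma_\pm^2m/(m-p)$, so the claim is immediate.

Let $\mu<c$. Let $\kappa$ range over a small fixed complex disc about $\kappa_m$; a polynomial net makes (16) uniform there. Write $x=x(\kappa)$, $U_0=\Sigma_0(\Sigma_0+\kappa)^{-1}$ and $\Gamma=V^\top U_0V$. Taking $A=(\Sigma_0+\kappa)^{-1}=(I-U_0)/\kappa$ in (16) gives
$$\Gamma=\operatorname{diag}\Big(\frac{h_l+x/\kappa}{1-\kappa j_lh_l}\Big)+O(ke_n).$$
The denominators stay away from zero. Indeed, either $j_l\le0$, or $j_lh_l\le1/\kappa_{(1-\ell)n}+o(1)$ and $\kappa_m<\kappa_{(1-\ell)n}$ with a fixed margin.

Since $\Sigma_V(\Sigma_V+\kappa)^{-1}=(U_0^{-1}+\kappa VJV^\top)^{-1}$, the Woodbury identity yields
$$V^\top\Sigma_V(\Sigma_V+\kappa)^{-1}V=\Gamma(I+\kappa J\Gamma)^{-1}=\operatorname{diag}\Big(\frac{h_l+x/\kappa}{1+j_lx}\Big)+O(ke_n).$$
The divided difference of $s/(1+js)$ at $s$ and $x$ is $\{(1+js)(1+jx)\}^{-1}$. Summing with the weights in (13), the functions $F$ of the two models are
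$$F_\pm(\kappa)=f_\pm(x)\Big\{\frac1\kappa-\int\frac{\rho(ds)}{s-x}\Big\}+\int\frac{f_\pm(s)}{s-x}\,\rho(ds)+O(ke_n).\tag{18}$$

By Cauchy's formula we may differentiate (18). The relation $B=-\kappa^2F'$ and the interlacing bound then define $r_\pm$. In $F_+-F_-$, the last integral and its derivative are $O(n^{-1/2})$. Because $\Phi(x_m)=0$,
$$(F_+-F_-)'(\kappa_m)=c_0\Phi'(x_m)\Big(\frac{D_m}n-1\Big)\Big\{\frac1{\kappa_m}-\int\frac{\rho(ds)}{s-x_m}\Big\}+O(ke_n).$$
Let $\bar\kappa$ be the solution of $x(\bar\kappa)=x_m$ to the right of the maximizer. Lemma A.3 applies at $\bar\kappa$ and shows that the integral equals $1/\bar\kappa+o(1)$. The last two factors are thus bounded away from zero, which proves (17).

**Step 5: removing the conditioning.** Let $P_V$ be the unconditioned sample law under $\Sigma_V$, and put $E_1=\{\|K\|/n\le s_++\iota\}$. Since $Q(E_1)\to1$, we have $P_V(E_1)\ge P_V(E)/2$ for a set of $V$ of $Q$-probability $1-o(1)$.

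In whitened coordinates, $E$ contains the $\sqrt n/C$-neighborhood of $E_1$. Write $P_V(E_1)=\mathsf N(u)$, where $\mathsf N$ is the standard normal distribution function. Gaussian isoperimetry gives
$$2\,\mathsf N(u)\ge P_V(E)\ge\mathsf N(u+\sqrt n/C).$$
The ratio $\mathsf N(u)/\mathsf N(u+\sqrt n/C)$ increases in $u$, and it is below $1/2$ at $u=-1$ for large $n$. Hence $u\ge-1$, and $P_V(E)\to1$ uniformly over these $V$.

Up to total variation $o(1)$, each $Q_\pm$ is therefore a mixture of sample laws from $\mathcal P_\ell(\Sigma_0)$ with risks $r_\pm+O(ke_n)$. The two mixtures are asymptotically indistinguishable. By Le Cam's argument, every estimator errs by at least $|r_+-r_-|/3$ with probability at least $1/2-o(1)$ in one of these models. Choose $\iota$ with $\gamma_\iota<\gamma+\delta$. $\square$

## D Proof of Theorem 4.4

**Lower bound.** For $\Sigma_0=I_p$, we have $\lim D_m/n>1$ exactly when $\mu>\sqrt c$. Put $z=1+\kappa$. In the limit,
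$$x=c+1-z-c/z,\qquad s_\pm=(\sqrt c\pm1)^2,\qquad s_\pm-x=(z\pm\sqrt c)^2/z.$$
The points $x_m$ and $-1/j_*$ correspond to $z=z_\mu$ and $z=1-\ell$. Substitution turns (3) into (4). Theorem 4.3 thus gives the lower bound and the case $\mu<\sqrt c$.

**Upper bound.** For a model in the class,
$$\Psi(z):=\kappa F(\kappa)=\sigma^2+\int_{[\ell,\infty)}\frac{\kappa}{\tau+\kappa}\,\nu(d\tau),\tag{19}$$
where $\nu\ge0$ and $\sigma^2+\nu([\ell,\infty))\le1$. This function is analytic off $(-\infty,1-\ell]$. Fix a small $\iota>0$ and consider the arcs
$$\mathcal C_\iota=\{|z|=(1+\iota)\sqrt c,\ |\operatorname{Im}z|\ge\iota\}.$$

For $z$ near $\mathcal C_\iota$, take $\lambda=\kappa(n-p/z)$. Then $\operatorname{Im}\lambda=(n-p/|z|^2)\operatorname{Im}z$ has order $n$, so $\|G\|\le C/n$. The bounds (9) hold with $L=\{i:\tau_i>1\}$ and with $\lambda$ in place of $\lambda_0$. They yield a cutoff as in Lemma A.2.

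When $\Sigma=I_p$, identity (7) with $A=\Lambda$ reads
$$(1+T)(n-\lambda T)-pT=O(1).$$
The roots of this quadratic are $1/\kappa$ and $1/(p/(nz)-1)$. They lie in opposite half-planes, away from the real axis, and $T$ lies in the half-plane of the first. Hence $T=1/\kappa+O(1/n)$.

A perturbation of rank at most $\sqrt n$ changes $\operatorname{Tr}G$ by $O(n^{-1/2})$. So Lemma A.1(b) applies with $e=O(n^{-1/2})$ throughout the class. By the mean value property,
$$\sup_{z\in\mathcal C_\iota}|\kappa\,y^\top Gy-\Psi(z)|=O_P(n^{-1/2}).$$

Among functions of the form (19), choose $\hat\Psi$ that minimizes this supremum to within $1/n$. Then $\hat\Psi-\Psi=O_P(n^{-1/2})$ on $\mathcal C_\iota$. This difference is also bounded by a constant on
$$\Omega_\iota=\{|z|<(1+\iota)\sqrt c,\ \operatorname{dist}(z,(-\infty,1-\ell])>\iota\}.$$
Subharmonicity of $\log|\hat\Psi-\Psi|$ gives $\hat\Psi(z)-\Psi(z)=O_P(n^{-\omega_\iota(z)/2})$, where $\omega_\iota$ is the harmonic measure of $\mathcal C_\iota$ in $\Omega_\iota$.

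As $\iota\to0$, $\omega_\iota$ converges locally uniformly to the harmonic measure of the circle in the slit disc $\{|z|<\sqrt c\}\setminus(-\sqrt c,1-\ell]$. The map
$$g(z)=\frac{\sqrt c-z}{\sqrt c+z}\cdot\frac{\sqrt c+1-\ell}{\sqrt c-1+\ell}$$
sends this domain onto the right half-plane minus $[1,\infty)$. That harmonic measure is therefore $\frac2\pi\operatorname{Re}\arccos g(z)$, which equals $2\gamma$ at $z_\mu$.

For small $\iota$, Cauchy's formula now shows that $\Psi$ and $\Psi'$ are both estimated near $z_\mu$ with error $O_P(n^{-\gamma+\delta})$. If $m>p$, then $R_m=\Psi(1)\,m/(m-p)$. If $m<p$, interlacing gives
$$R_m=\frac p{p-m}\big\{\Psi(z)-(z-1)\Psi'(z)\big\}\Big|_{z=p/m}+O(n^{-1/2}).$$
Substituting $\hat\Psi$ gives the required estimator $\tilde R$.

**Testing.** Theorem 4.1 estimates $R_n$ at rate $n^{-1/2}$. The sign of $\tilde R-\hat R_n$ is therefore a consistent test when $\Delta=n^{-\gamma+\delta}$.

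For the converse, the derivation of (18) is also valid near $\kappa_n$. Under the two mixtures, $R_m-R_n=\mathcal L(f_\pm)+O(ke_n)$ for a linear functional $\mathcal L$. Near $\kappa_n$, the braces in (18) are $O(1/n)$ by Lemma A.3. The two values of $R_n$ thus differ by $O(ke_n)$, and $|\mathcal L(f_+-f_-)|=n^{-\gamma_\iota+o(1)}$.

Direct evaluation gives
$$\mathcal L(1)=\frac p{p-m}-\frac p{p-n}\ge\frac1C,\qquad \mathcal L(s)=-\frac{m-n}n\le-\frac1C.$$
For small $c_0$, both $\mathcal L(f_\pm)$ are positive. Add the same term $\omega_0s$ to both functions, with a bounded $\omega_0>0$ chosen so that $\mathcal L(f_+)=-\mathcal L(f_-)$. This adds one column to $V$ with $j=0$ and leaves $\Sigma_V$ unchanged. Multiplying $y$ by a constant restores (C1).

The mixtures remain indistinguishable. Under them, $R_m-R_n$ has opposite signs and size $n^{-\gamma_\iota+o(1)}$. Choose $\iota$ with $\gamma_\iota<\gamma+\delta$. $\square$

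## E Proof of Theorem 4.5

Let $k=\lceil(1+\eta/2)n\rceil$, $k'=\lceil4\mu(m-k)/\eta\rceil$ and $u=(m-k)/k'$. Take $\Sigma=\operatorname{diag}(I_k,tI_{k'})$, and let $t\to0$ with $n$ fixed and large. Then $t/(t+\kappa_m)\to u$, and
$$D_m\to k+u(m-k)<(1+\eta)n.$$
In the first model, let $\beta=0$ and $\sigma=1$. In the second, let $\sigma=0$ and place a signal of variance one in the second block. The values of $B(\kappa_m)$ tend to $1$ and $(1-u)^2$. For small $t$, the risks therefore differ by at least $u$, and $u\to\eta/(4\mu)$ as $n\to\infty$.

Rotate the features and $\beta$ by a Haar orthogonal matrix. The law of $X$ given $(K,y)$ is then the same in both mixtures. Write $K=Z_1Z_1^\top+tZ_2Z_2^\top$. In both models, $y\sim N(0,I_n)$ and $Z_1$ is independent of $(Z_2,y)$.

Since $k\ge n$, the matrix $Z_1Z_1^\top$ has a density. By continuity of translation in $L^1$, both laws of $(K,y)$ converge in total variation to the same product law as $t\to0$. Choose $t$ so that their distance is below $1/3$. Le Cam's argument gives the claim with $\delta=\eta/(10\mu)$. $\square$
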